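# Dying ReLU and Initialization: A Two-Point Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly initialized ReLU network is born dead if it is constant on the training inputs. For symmetric initialization, Lu, Shin, Su and Karniadakis proved that this has probability at most $1-\prod_\ell(1-2^{-N_\ell})$, where the $N_\ell$ are the hidden widths. They also proved that the probability tends to one with the depth and to zero with the width. The known proof of the bound first shows that a constant network almost surely has a vanishing layer, and then estimates the chance of such a layer. We give a direct proof that dispenses with the first step. It rests on the fact that the ReLU can identify two distinct numbers only if their sum is negative. The same argument covers weights with atoms, and it gives explicit, data-independent constants for the randomized asymmetric initialization. We also shorten the proof of the one-dimensional lower bound.

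## 1 Introduction

The rectified linear unit (ReLU), $\phi(t)=\max\{t,0\}$, sends a whole half-line to one point. A network built from it can therefore lose all dependence on its input before training begins. Lu, Shin, Su and Karniadakis [5] call such a network *born dead*. Their main result on symmetric initialization [5, Theorem 3.2] bounds the probability of this event from above and finds its limits in depth and in width. Their Theorem 3.1 gives the limit in depth for more general distributions.

Earlier work on these statements uses three arguments.

The first concerns depth. The proof in [5] studies a chain that counts active neurons. Cheridito, Jentzen and Rossmannek [1, Sections 3–4] and Rister and Rubin [8, Section 3] replaced it by the observation that one layer with no positive parameter kills the network.

The second follows one input through the layers and shows that none of its hidden images vanishes with probability $\prod_\ell(1-2^{-N_\ell})$. Versions appear in [6, Theorem 8], [5, Appendix B] and [8, Section 4]. This shows that every layer is active somewhere, which is the notion of a living network adopted in [8]. It does not yet show that the output is nonconstant.

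The third closes that gap. A backward induction over the layers shows that a constant network almost surely contains a layer that vanishes on all the data [5, Lemma A.1]; see also [6, Lemma 1]. The shortest complete proof of the upper bound that we know combines the second and third arguments.

We replace those two by a single forward induction, no longer than the second alone. It follows two inputs and asks whether they stay distinct. The only property of the ReLU it needs is

$$
s\ne t\ \text{ and }\ \phi(s)=\phi(t)\quad\Longrightarrow\quad s+t<0. \tag{1.1}
$$

Indeed, the common value must be $0$, so $s$ and $t$ are nonpositive and not both zero. A symmetric random variable is negative with probability at most $1/2$, and the bound follows. Vanishing layers play no part in this argument, and zero inputs or zero biases need no separate treatment.

The symmetry step and the product over layers come from [5, 6, 8]. Following a pair of inputs is common in the study of correlations in random networks [4, 7]. It is also standard that a random linear functional separates two given points; see, for example, [9, Appendix B.2]. Our contribution is to connect these ideas through (1.1). For the limit in depth we claim no improvement: we reproduce the few lines of [1, 8] so that the proof of the main theorem is complete.

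Section 2 fixes the notation and hypotheses. Section 3 states the bounds, and Section 4 extends the method to the asymmetric scheme of [5]. Section 5 gives cases of equality, and Section 6 concludes. The proofs are in the appendices. The main theorem needs only Appendices A and B.

## 2 Mathematical setup

Fix a depth $L\ge 2$ and widths $N_0=d_{\rm in},N_1,\dots,N_L=d_{\rm out}$. Given $W^\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ and $b^\ell\in\mathbb R^{N_\ell}$, put

$$
h^0(x)=x,\qquad \mathcal N^\ell(x)=W^\ell h^{\ell-1}(x)+b^\ell,\qquad h^\ell(x)=\phi(\mathcal N^\ell(x)),
$$

where $\phi$ acts on each coordinate. The network is $\mathcal N^L$, so its last layer has no activation. For a finite set $\mathcal D\subset\mathbb R^{d_{\rm in}}$ of training inputs, let

$$
\mathfrak J=\{\mathcal N^L\text{ is constant on }\mathcal D\}.
$$

The born dead probability (BDP) is $P(\mathfrak J)$. We assume that $\mathcal D$ has at least two points, since otherwise $\mathfrak J$ always occurs.

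Neuron $j$ of layer $\ell$ is described by the row $V_j^\ell=(W_j^\ell,b_j^\ell)$. As in the proofs of [5], all rows are independent. The initialization is *symmetric* if all weights and biases are independent and each has the same law as its negative. Zero biases are allowed. It is *nondegenerate* if

$$
P(W_j^\ell z=0)=0\qquad\text{for all }\ell,\ j\text{ and every fixed }z\ne0. \tag{2.1}
$$

Independent weights with continuous laws satisfy (2.1): choose $k$ with $z_k\neq0$ and condition on all weights but the $k$-th.

Condition (2.1) is not printed in the statement of [5, Theorem 3.2], but it is the hypothesis of Lemma A.1 there, on which the proof rests. Example 5.2 shows that the upper bound is false without it. Proposition 3.4 gives a version valid for all symmetric laws.

## 3 Bounds and limits for the dying probability

Our theorems carry the same numbers as their counterparts in [5]. We begin with the limit in depth, in the quantitative form due to [1, 8].

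**Theorem 3.1.** *Let all hidden widths equal $N$. Suppose that each row $V_j^\ell$ has no positive entry with probability at least $p>0$, where $p$ does not depend on $j,\ell,L$. Then*

$$
P(\mathfrak J)\ge 1-(1-p^N)^{L-2}.
$$

*In particular, $P(\mathfrak J)\to1$ as $L\to\infty$.*

*Proof.* See Appendix A. ∎

The hypothesis in [5] asks for a strictly negative bias and so implies this one. We now state the main theorem.

**Theorem 3.2.** *For a symmetric nondegenerate initialization and arbitrary widths,*

$$
P(\mathfrak J)\le 1-\prod_{\ell=1}^{L-1}\bigl(1-2^{-N_\ell}\bigr). \tag{3.1}
$$

*If all hidden widths equal $N$, then $P(\mathfrak J)\to1$ as $L\to\infty$ with $N$ fixed, and $P(\mathfrak J)\to0$ as $N\to\infty$ with $L$ fixed.*

*Proof.* See Appendix B. ∎

For scalar inputs, [5] complements (3.1) with a lower bound. We keep the three states and the one-layer estimates of that proof. Two scalar inequalities take the place of its diagonalizations and its comparison of products of transition matrices.

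**Theorem 3.3.** *Let $d_{\rm in}=1$, let all hidden widths equal $N$, and let the biases be zero. Suppose the weights are independent with continuous symmetric laws. Put*

$$
\varepsilon=2^{-N},\qquad a_1=1-\varepsilon,\qquad a_2=1-2\varepsilon-(N-1)\varepsilon^2 .
$$

*Then, with the convention $0^0=1$,*

$$
1-a_1^{L-2}-\frac{(1-\varepsilon)(1-2\varepsilon)}{1+(N-1)\varepsilon}\bigl(a_1^{L-2}-a_2^{L-2}\bigr)\;\le\; P(\mathfrak J)\;\le\;1-a_1^{L-1}.
$$

*Proof.* See Appendix C. ∎

The statement in [5] assumes in addition that every weight row $w$ satisfies

$$
P(w\cdot u>0,\ w\cdot v<0)\le\tfrac14\qquad\text{for all nonzero }u,v\ge0, \tag{3.2}
$$

where inequalities between vectors are coordinatewise. This assumption holds automatically. Harris's inequality [3], in the form given in [2], says that for independent real random variables, an increasing event $A$ and a decreasing event $B$ satisfy $P(A\cap B)\le P(A)P(B)$. The two events in (3.2) are of this kind, and each has probability $1/2$. This is the only outside result we use, and it serves only to remove (3.2) from the hypotheses.

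The proof of Theorem 3.2 also measures the effect of atoms.

**Proposition 3.4.** *Suppose the initialization is symmetric and no weight has an atom of mass greater than $\alpha\in[0,1]$. Then*

$$
P(\mathfrak J)\le 1-\bigl(1-\alpha^{d_{\rm out}}\bigr)\prod_{\ell=1}^{L-1}\left(1-\Bigl(\frac{1+\alpha}{2}\Bigr)^{N_\ell}\right).
$$

*Proof.* See Appendix D. ∎

## 4 Randomized asymmetric initialization

The randomized asymmetric initialization (RAI) of [5] gives the first layer independent centered Gaussian weights and zero biases. For $\ell\ge2$, each row $V_j^\ell$ is drawn independently in two steps.

1. One of its $N_{\ell-1}+1$ positions is selected uniformly.
2. That position receives a copy of a positive random variable $X_\ell$. The others receive centered Gaussians of variance $\sigma_\ell^2>0$. All these draws are independent.

The upper bound for this scheme in [5] contains unspecified constants $\gamma_\ell$ that depend on the training data. Our argument gives explicit constants that work for every $\mathcal D$.

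**Theorem 4.1.** *Let $G$ be a standard Gaussian independent of $X_\ell$, and set*

$$
\gamma_1=0,\qquad \gamma_\ell=\frac{P\bigl(0<\sigma_\ell\sqrt{N_{\ell-1}}\,G<X_\ell\bigr)}{N_{\ell-1}+1}\in\bigl(0,\tfrac14\bigr]\quad(\ell\ge2).
$$

*Under the RAI,*

$$
P(\mathfrak J)\le1-\prod_{\ell=1}^{L-1}\Bigl(1-\bigl(\tfrac12-\gamma_\ell\bigr)^{N_\ell}\Bigr).
$$

*Proof.* See Appendix E. ∎

## 5 Examples

In each example the BDP can be computed exactly.

**Example 5.1 (equality in Theorem 3.2).** Take zero biases and $\mathcal D=\{0,x\}$ with $x\neq0$. The input $0$ is mapped to $0$ by every layer. If $h^{\ell-1}(x)\ne0$, each neuron of layer $\ell$ vanishes at $x$ with conditional probability exactly $1/2$. Hence (3.1) is an equality for every architecture. This is the computation in [6, Theorem 8].

**Example 5.2 (atoms).** Take $N_0=\dots=N_L=1$, zero biases and $\mathcal D=\{0,1\}$. Let each weight be $0$ with probability $\alpha$ and standard Gaussian otherwise. The network is nonconstant exactly when $W^1,\dots,W^{L-1}>0$ and $W^L\ne0$. Thus

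$$
P(\mathfrak J)=1-(1-\alpha)\Bigl(\frac{1-\alpha}{2}\Bigr)^{L-1}.
$$

This attains the bound of Proposition 3.4 and violates (3.1) for every $\alpha>0$.

**Example 5.3 (equality in Theorem 3.1).** Take $d_{\rm in}=1$ and $\mathcal D=\{-2,-3\}$. Set every parameter of the first and last layers to $-1$. Let each other row be $(-1,\dots,-1)$ with probability $p$ and $(1,\dots,1)$ otherwise. After the first layer, the two images satisfy $0\le u\le v$ and $u\ne v$. A later hidden layer preserves these relations if it has a positive row, and otherwise sends both images to zero. The last layer separates any such pair. Hence $P(\mathfrak J)=1-(1-p^N)^{L-2}$.

## 6 Conclusion

Two inputs suffice to witness that a network is not constant. Under symmetric nondegenerate initialization, each neuron identifies two distinct inputs with probability at most one half. This gives the upper bound of [5] without any description of which networks are constant. Together with the known argument for the limit in depth, it proves the whole of Theorem 3.2. For atoms and for the RAI, only the estimate for a single neuron has to change.

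## A Proof of Theorem 3.1

This is the argument of [1, 8]. For $2\le\ell\le L-1$, let $E_\ell$ be the event that layer $\ell$ has no positive parameter. These events are independent, and $P(E_\ell)\ge p^N$. Since $h^{\ell-1}\ge0$, the event $E_\ell$ forces $h^\ell\equiv0$, which makes $\mathcal N^L$ constant. Therefore $P(\mathfrak J^c)\le(1-p^N)^{L-2}$. ∎

## B Proof of Theorem 3.2

Fix distinct $x,x'\in\mathcal D$ and let $S_\ell=\{h^\ell(x)\ne h^\ell(x')\}$, so that $P(S_0)=1$. Condition on the layers before $\ell$, and suppose that $u=h^{\ell-1}(x)$ and $v=h^{\ell-1}(x')$ differ. A neuron $(w,b)$ of layer $\ell$ computes

$$
s=w\cdot u+b,\qquad t=w\cdot v+b.
$$

By (2.1), $s\ne t$ almost surely. The sum $s+t$ is symmetric, so (1.1) gives

$$
P\bigl(\phi(s)=\phi(t)\bigr)\le P(s+t<0)\le\tfrac12. \tag{B.1}
$$

The $N_\ell$ neurons are independent, and $S_\ell$ fails only if $\phi(s)=\phi(t)$ for all of them. Hence $P(S_\ell)\ge(1-2^{-N_\ell})P(S_{\ell-1})$. In layer $L$ there is no activation, and $s\ne t$ already says that the network is nonconstant. Thus

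$$
P(\mathfrak J^c)\ge P(S_{L-1})\ge\prod_{\ell=1}^{L-1}(1-2^{-N_\ell}).
$$

This proves (3.1), and with it the limit in $N$. The limit in $L$ is Theorem 3.1 with $p=2^{-N-1}$, applied to the rows of layers $2,\dots,L-1$, which are the only ones its proof uses. ∎

## C Proof of Theorem 3.3

The upper bound is (3.1). For the lower bound, positive homogeneity gives

$$
h^\ell(x)=\phi(x)\,h^\ell(1)+\phi(-x)\,h^\ell(-1).
$$

Let $R_\ell$ be the dimension of the span of $h^\ell(1)$ and $h^\ell(-1)$. Put $f_\ell=P(R_\ell\ge1)$ and $g_\ell=P(R_\ell=2)$. Then $P(\mathfrak J^c)\le f_{L-1}$.

The vectors $h^1(\pm1)=\phi(\pm W^1)$ have disjoint supports. Almost surely at least one is nonzero, and both are nonzero unless all entries of $W^1$ have the same sign. So $f_1=1$ and $g_1=1-2\varepsilon$.

Now condition on the first $\ell\ge1$ layers, and write $u=h^\ell(1)$ and $v=h^\ell(-1)$. If $R_\ell=0$, then $R_{\ell+1}=0$.

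If $R_\ell=1$, then $u$ and $v$ are nonnegative multiples, not both zero, of one vector $z\neq0$. Their images are the same multiples of $\phi(W^{\ell+1}z)$. So $R_{\ell+1}\le1$, and $R_{\ell+1}=0$ with probability $\varepsilon$.

If $R_\ell=2$, then symmetry and (3.2) give, for each row $w_j$ of $W^{\ell+1}$,

$$
q_j:=P(w_j\cdot u<0,\ w_j\cdot v<0)=P(w_j\cdot u>0,\ w_j\cdot v>0)\ge\tfrac14 .
$$

Both images vanish with probability $Q=\prod_jq_j\ge\varepsilon^2$. At least one vanishes with probability $2\varepsilon-Q$. On a disjoint event of probability $NQ$, one neuron is positive at both $u$ and $v$ while all others are negative at both, so the images are nonzero and parallel. Hence $R_{\ell+1}\le1$ with probability at least $2\varepsilon+(N-1)Q\ge1-a_2$.

Averaging over the first $\ell$ layers yields

$$
g_{\ell+1}\le a_2g_\ell,\qquad
f_{\ell+1}\le(1-\varepsilon)(f_\ell-g_\ell)+(1-\varepsilon^2)g_\ell=a_1f_\ell+\varepsilon a_1g_\ell .
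$$

Since $0\le a_2<a_1$, the first inequality gives $g_\ell\le(1-2\varepsilon)a_2^{\ell-1}$. Iterating the second and summing the geometric series, we obtain

$$
f_{L-1}\le a_1^{L-2}+\varepsilon a_1(1-2\varepsilon)\,\frac{a_1^{L-2}-a_2^{L-2}}{a_1-a_2}.
$$

Substituting $a_1-a_2=\varepsilon\bigl(1+(N-1)\varepsilon\bigr)$ gives the claim. ∎

## D Proof of Proposition 3.4

Use the notation and conditioning of Appendix B, and let $\beta=P(s=t)$. Choose $k$ with $u_k\ne v_k$. Conditioning on all entries of $w$ except $w_k$ shows that $\beta\le\alpha$.

Negating $(w,b)$ preserves the event $\{s\ne t\}$ and reverses the sign of $s+t$. By (1.1),

$$
P\bigl(\phi(s)=\phi(t)\bigr)\le\beta+P(s\ne t,\ s+t<0)\le\beta+\frac{1-\beta}{2}\le\frac{1+\alpha}{2}.
$$

In the last layer, all $d_{\rm out}$ neurons have $s=t$ with probability at most $\alpha^{d_{\rm out}}$. Multiplying over the layers as in Appendix B gives the result. ∎

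## E Proof of Theorem 4.1

The first layer is symmetric and nondegenerate, so (B.1) applies to it. Fix $\ell\ge2$ and put $n=N_{\ell-1}$.

Condition (2.1) holds in layer $\ell$. Indeed, given the selected position $k$ and a vector $z\ne0$, the sum $w\cdot z$ either contains an independent nondegenerate Gaussian term or equals $X_\ell z_k\ne0$. The first inequality in (B.1) therefore remains valid. By the induction in Appendix B, it suffices to show that $P(s+t<0)\le\frac12-\gamma_\ell$.

Write $s+t=(w,b)\cdot y$, where $y=(u+v,2)\in\mathbb R^{n+1}$ is nonnegative. Let $y_{-k}$ be $y$ with its $k$-th coordinate deleted. Given $k$, the sum $s+t$ has the law of

$$
X_\ell\,y_k+\sigma_\ell\|y_{-k}\|_2\,G .
$$

This can be negative only if $G<0$, which has probability $1/2$.

With probability at least $1/(n+1)$, the position $k$ is that of a largest coordinate of $y$. In that case $y_k>0$ and $\|y_{-k}\|_2\le\sqrt n\,y_k$, so a negative value requires $\sigma_\ell\sqrt n\,G<-X_\ell$. The latter event has probability $\frac12-(n+1)\gamma_\ell$. Averaging over $k$ gives $P(s+t<0)\le\frac12-\gamma_\ell$. ∎
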